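# FIXED POINT FREE α-NONEXPANSIVE MULTI-VALUED MAPPINGS IN EUCLIDEAN SPACES AND THEIR MINIMAL DISPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish limits to the existence and convergence theorems of Li, Zhang and Wang for α-nonexpansive multi-valued mappings. For every sufficiently small $\alpha>0$, we construct such a mapping on the unit ball of $\mathbb R^4$, with finite values, for which $d(x,Tx)\ge c\alpha$ at every point. The order $\alpha$ is optimal. For compact values and $\alpha\in[0,1)$, we show that the bounded orbit criterion for fixed points is valid exactly when $\alpha\ge 1/2$. Finally, for small $\alpha$ and compact values, the residual $36\alpha$ can be reached on any Hilbert unit ball with $O(\alpha^{-1}\log\alpha^{-1})$ evaluations. In contrast, a residual below $c\alpha$ may require $\Omega(\alpha^{-(n-4)/2})$ evaluations in $\mathbb R^n$, $n\ge5$, even when a fixed point exists.

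**Key Words and Phrases:** α-nonexpansive multi-valued mapping, fixed point, minimal displacement, endpoint condition, lower bound.

**2020 Mathematics Subject Classification:** 47H10, 47H04, 47H09, 47J25.

## 1. Introduction

In what follows, $X$ is a real Hilbert space with closed unit ball $B_X$, and $C$ is a nonempty closed convex subset of $X$. We write $K(E)$ for the family of nonempty compact subsets of a set $E$, and $H$ for the Hausdorff metric. A fixed point of $T:C\to K(C)$ is a point $x\in Tx$. An orbit is a sequence with $z_{n+1}\in Tz_n$ for all $n\ge0$. We call $d(x,Tx)$ the residual at $x$, and its infimum over $C$ the minimal displacement of $T$.

Let $\alpha\in[0,1)$ and put
$$M_T(x,y)=(1-2\alpha)\|x-y\|^2+\alpha d(y,Tx)^2+\alpha d(x,Ty)^2 .$$
Following Li, Zhang and Wang [7], we call $T$ *α-nonexpansive* if
$$H(Tx,Ty)^2\le M_T(x,y),\quad\forall x,y\in C. \tag{1.1}$$
The values $\alpha=0,\frac13,\frac12$ give the nonexpansive, the hybrid [3] and the $\frac12$-nonspreading [11] multi-valued mappings.

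Two special cases are well understood. If $\alpha=0$ and $C$ is bounded, then $T$ has a fixed point. This was proved by Lami Dozo [6] and, in uniformly convex spaces, by Lim [8], after earlier work of Markin [9]. If $T$ is single-valued and has a bounded orbit, then it has a fixed point by the theorem of Aoyama and Kohsaka [2]. Approximate fixed points of single-valued α-nonexpansive mappings were studied in [1]. Hacıoğlu and Karakaya [4] considered existence for multi-valued mappings under inequalities imposed on all pairs $u\in Tx$, $v\in Ty$.

In 2023, building on the treatment of hybrid mappings in [3], Li, Zhang and Wang [7, Theorem 3.8] stated the following assertion for every $\alpha\in[0,1)$.

$(\mathrm E_\alpha)$ *For all $X$ and $C$, every α-nonexpansive mapping $T:C\to K(C)$ with a bounded orbit has a fixed point.*

They also studied a Mann-type iteration for split equilibrium and fixed point problems. Their convergence theorem [7, Theorem 4.1] assumes the *endpoint condition*, namely that $Tp=\{p\}$ at every fixed point $p$.

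**Remark 1.1.** In the proof of [7, Theorem 3.8], the point $b\in Ty$ depends on $n$, but it is held fixed when the Banach limit is taken. For $\alpha=0$, the elementary mapping $x\mapsto\{x-1,x+1\}$ on $\mathbb R$ shows that this step cannot be repaired. That mapping violates (1.1) for every $\alpha>0$. The next example covers all $\alpha\in[0,\frac12)$.

**Example 1.2.** Let $0\le\alpha<\frac12$, $\varepsilon=1-2\alpha$ and $\rho=1+2/\varepsilon$. Define $T:\mathbb R\to K(\mathbb R)$ by
$$Tx=\{g(x),-g(-x)\},\qquad g(x)=\max\{\rho,\ x+1,\ -x\}.$$
Then $d(x,Tx)\ge1$ for all $x$, and $\rho,-\rho,\rho,\dots$ is an orbit. We verify that
$$H(Tx,Ty)\le\varepsilon|x-y|+\alpha d(y,Tx)+\alpha d(x,Ty), \tag{1.2}$$
which implies (1.1) by convexity of the square.

Since $T(-x)=-Tx$, we may assume $y\ge|x|$. If $y\le\rho-1$, then $Tx=Ty$. Otherwise put $s=|x|$ and $t=\max\{\rho-1,s\}$, so that $2/\varepsilon\le t\le y$. We have
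$$Ts=\{t+1,-\max\{\rho,t\}\},\qquad Ty=\{y+1,-\max\{\rho,y\}\}.$$
Hence $H(Ts,Ty)\le y-t$, $H(T(-s),Ts)\le1$ and $d(y,Tx)\ge y-t-1$.

Case 1: $x=s$. Then $|x-y|\ge y-t$ and $d(x,Ty)\ge\min\{y+1-s,\ y+s\}\ge y-t+1$. The right side of (1.2) is therefore at least $y-t\ge H(Tx,Ty)$.

Case 2: $x=-s$. Then $|x-y|\ge y$ and $d(x,Ty)\ge y-t$. The right side of (1.2) is at least $y-t+\varepsilon t-\alpha\ge y-t+1\ge H(Tx,Ty)$.

This example depends on the unboundedness of the domain. It leaves open the more basic question of whether the theorem of Lami Dozo and Lim persists for small $\alpha>0$, at least on compact convex sets. Our main result is that it does not. We prove the following, where $\alpha_0,c>0$ are absolute constants.

(i) For every $\alpha\in(0,\alpha_0]$, there is an α-nonexpansive mapping on the unit ball of $\mathbb R^4$, with finite values, whose minimal displacement is at least $c\alpha$ (Theorem 3.4). On any Hilbert unit ball, the minimal displacement of a compact-valued α-nonexpansive mapping is at most $36\alpha$ (Corollary 4.2).

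(ii) For $\alpha\in[0,1)$, the assertion $(\mathrm E_\alpha)$ holds if and only if $\alpha\ge\frac12$ (Theorem 3.6).

(iii) Let $\alpha\in(0,\alpha_0]$. On the unit ball, the residual $36\alpha$ can be reached with a number of evaluations independent of the dimension. Without the endpoint condition, a residual below $c\alpha$ may need a number exponential in the dimension, even if a fixed point exists (Theorems 4.1 and 4.3).

The constant $\alpha_0$ comes from a compactness argument and is small. We do not settle the fixed point problem on Euclidean balls for $\alpha_0<\alpha<\frac12$, nor in dimensions two and three for $0<\alpha<\frac12$.

## 2. Preliminaries

The only result of [7] that we use is its demiclosedness principle, which is not affected by Remark 1.1.

**Lemma 2.1.** [7, Lemma 3.6] *Let $T:C\to K(C)$ be α-nonexpansive, where $\alpha\in[0,1)$. If $\{x_n\}\subset C$ converges weakly to $p$ and $d(x_n,Tx_n)\to0$, then $p\in Tp$.*

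Our construction satisfies (1.1) with room to spare.

**Definition 2.2.** Let $0<\alpha\le\frac12$ and $r>0$. A mapping $T:C\to K(C)$ is *α-nonexpansive with margin $r$* if
$$H(Tx,Ty)^2+2\alpha r^2\le M_T(x,y),\quad\forall x,y\in C .$$

Taking $x=y$ shows that such a mapping satisfies $d(x,Tx)\ge r$ for all $x\in C$.

**Lemma 2.3.** *Let $C$ be bounded, let $N\subset C$ be compact, and let $G:C\to K(N)$ be α-nonexpansive with margin $r$. Then there are a finite set $N_0\subset N$ and a mapping $T:C\to K(N_0)$ that is α-nonexpansive with margin $r/2$.*

*Proof.* Let $\Delta=\operatorname{diam}C$, let $N_0\subset N$ be a finite $\tau$-net of $N$, and put
$$Tx=\{q\in N_0:d(q,Gx)\le\tau\}.$$
Then $H(Tx,Gx)\le\tau$. Replacing $G$ by $T$ changes the left side of (1.1) by at most $4\Delta\tau$ and the right side by at most $4\alpha\Delta\tau\le2\Delta\tau$. It suffices to choose $\tau$ with $6\Delta\tau\le\frac32\alpha r^2$. ∎

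## 3. Existence results

We identify $\mathbb R^2$ with $\mathbb C$, denote its norm by $|\cdot|$, and write $\hat w=w/|w|$. Put
$$D=\{y\in\mathbb R^2:|y|\le32\},\qquad S=\{(w,y)\in\mathbb R^2\times D:\ |w|\ge1,\ |y-32\hat w|\le|w|\}.$$
The set $S$ is closed, and the hole $\Omega=(\mathbb R^2\times D)\setminus S$ lies in $\{|w|<64\}\times D$. For $R\ge400$, we repeat the hole periodically:
$$\Lambda=2\pi R\,\mathbb Z^2,\qquad S_R=(\mathbb R^2\times D)\setminus\big(\Omega+(\Lambda\times\{0\})\big).$$
Then $S_R$ is closed, $S_R\subset S$, and the two sets coincide where $|w|\le100$. Every point of $\mathbb R^2\times D$ can be moved into $S_R$ by changing $w$ by at most $64$.

The idea is to translate $S_R$ in the variable $w$ so that a hole follows the point at which the mapping is evaluated. For short translations, the last two terms of $M_T$ provide a surplus, because the nearby part of $S_R$ lies on one side of that point. For long translations, the Hausdorff distance is less than the length of the translation by a fixed amount, because the variable $y$ offers a shortcut. Both gains are uniform, so they survive when the plane is rolled into a large torus. The next three lemmas make this precise.

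**Lemma 3.1.** *If $(w,y),(w',y')\in S$ and $|h|\le2$, then*
$$|w-h|^2+|w'+h|^2+\tfrac13|y-y'|^2\ge2|h|^2+\tfrac12 .$$

*Proof.* Put $a=|w|$, $b=|w'|$ and $t=|y-y'|$. Expanding the squares, we see that it suffices to show
$$J:=a^2+b^2-4|w-w'|+\tfrac13t^2\ge\tfrac12 .$$
By symmetry, assume $a\ge b\ge1$. The definition of $S$ gives $32|\hat w-\hat w'|\le t+a+b$, so
$$|w-w'|\le a-b+b|\hat w-\hat w'|\le a-b+\tfrac1{32}\,b(t+a+b).$$
Let $s=|a-2|$. Then $a^2-4a+4b\ge s^2$ and
$$b(t+a+b)\le b(t+s+3b)\le\tfrac12(t^2+s^2)+4b^2 .$$
Therefore
$$J\ge s^2+b^2+\tfrac13t^2-\tfrac1{16}(t^2+s^2)-\tfrac12b^2\ge\tfrac12 .\qquad∎$$

**Lemma 3.2.** *There is an absolute constant $\kappa\in(0,1]$ such that, for all $R\ge400$, $(w,y)\in S_R$ and $h\in\mathbb R^2$,*
$$d\big((w+h,y),S_R\big)\le\varphi(|h|),\qquad\text{where }\ \varphi(t)=\begin{cases}t,&t<2,\\ \min\{t,65\}-\kappa,&t\ge2.\end{cases}$$

*Proof.* We first show that
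$$d\big((w+h,y),S\big)<2\quad\text{whenever }(w,y)\in S,\ |h|=2. \tag{3.1}$$
For $|w'|\ge1$, put $e(w')=\max\{0,\ |y-32\hat w'|-|w'|\}$. Moving $y$ a distance $e(w')$ towards $32\hat w'\in D$ gives a point $y'$ with $(w',y')\in S$. Hence
$$d\big((w+h,y),S\big)^2\le|w+h-w'|^2+e(w')^2. \tag{3.2}$$
On $\{|w|\ge1\}$, the mapping $w\mapsto\hat w$ is the metric projection onto the unit disc and is thus nonexpansive. Since $e(w)=0$, it follows that $e(w')\le33|w-w'|$.

Case 1: $|w|>1$, or $|w|=1$ and $h\ne-2w$. There is a unit vector $u$ with $\langle h,u\rangle>0$ and $|w+\tau u|\ge1$ for all small $\tau>0$. Indeed, take $u=h/2$ if $|w|>1$ or $h=2w$, and take a suitable $u\perp w$ otherwise. For $w'=w+\tau u$, the right side of (3.2) is at most
$$4-2\tau\langle h,u\rangle+(1+33^2)\tau^2,$$
which is less than $4$ for small $\tau>0$.

Case 2: $|w|=1$ and $h=-2w$. Let $w_\pm=e^{\pm i\theta}w$. Then
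$$\tfrac12\big(|y-32w_+|^2+|y-32w_-|^2\big)=|y-32w|^2+64(1-\cos\theta)\langle y,w\rangle\le1+1024\,\theta^2 .$$
So one of the points $w'\in\{w_+,w_-\}$ satisfies $e(w')\le512\,\theta^2$. For this point, the right side of (3.2) is at most $2+2\cos\theta+512^2\theta^4$, which is less than $4$ for small $\theta>0$. This proves (3.1).

The distance in (3.1) is continuous in $(w,y,h)$ and vanishes for $|w|\ge66$. By compactness, it is at most $2-\kappa$ for some absolute constant $\kappa\in(0,1]$.

Now let $(w,y)\in S_R$ and $|h|=2$. If $(w+h,y)\notin S_R$, we may assume by periodicity that $|w+h|<64$. A point of $S$ nearest to $(w+h,y)$ then belongs to $S_R$. Thus $d((w+h,y),S_R)\le2-\kappa$.

For $|h|\ge2$, the triangle inequality gives the bound $|h|-\kappa$. The bounds $|h|$ and $64\le65-\kappa$ hold for every $h$. Together these prove the lemma. ∎

We now roll up the plane. For $w\in\mathbb R^2$ and $y\in[-R,\infty)^2$, let
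$$\Phi(w,y)=\big((R+y_1)e^{iw_1/R},\ (R+y_2)e^{iw_2/R}\big)\in\mathbb C^2=\mathbb R^4 .$$
The mapping $\Phi$ is onto and is $\Lambda$-periodic in $w$. The set $N=\Phi(\mathbb R^2\times D)$ is compact and lies in the ball of radius $2R$ about the origin. For each $x\in\mathbb R^4$, fix a representation $x=\Phi(a,v)$ and define
$$Gx=\Phi\big(S_R+(a,0)\big)\in K(N). \tag{3.3}$$

**Lemma 3.3.** *Let $\alpha_0=\kappa/65^2$. There is an absolute constant $L\ge400$ such that, for $0<\alpha\le\alpha_0$ and $R=L/\alpha$, the mapping $G$ is α-nonexpansive with margin $\frac1{30}$ on $\mathbb R^4$. Moreover, $H(Gx,N)\le70$ for all $x$.*

*Proof.* Let $0<\alpha\le\alpha_0$ and, for the moment, let $R\ge400$ be arbitrary. We proceed in four steps.

**Step 1.** Estimate the distortion of $\Phi$.

We have
$$\|\Phi(a,y)-\Phi(a+h,y')\|^2=|y-y'|^2+\sum_{j=1}^2\Big(1+\frac{y_j}R\Big)\Big(1+\frac{y_j'}R\Big)\,4R^2\sin^2\frac{h_j}{2R}. \tag{3.4}$$
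So $\Phi$ is $(1+32/R)$-Lipschitz on $\mathbb R^2\times D$. In particular, $H(Gx,N)\le64(1+32/R)\le70$.

Put $\Sigma=[-\pi R,\pi R]^2$ and $[h]=\min\{|h|,65\}$. We claim that, for $h\in\Sigma$ and $y,y'\in[-R,\infty)^2$,
$$\|\Phi(a,y)-\Phi(a+h,y')\|^2\ge|y-y'|^2+[h]^2-\frac{65^2(1+|y|+|y'|)}R. \tag{3.5}$$
Shrinking $h\in\Sigma$ towards $0$ does not increase (3.4), so we may assume $|h|\le65$. From $t^2-t^4/3\le\sin^2t\le t^2$ and $R\ge400$, we get
$$|h|^2-\frac{65^2}R\le\sum_{j=1}^24R^2\sin^2\frac{h_j}{2R}\le65^2 .$$
Each product $(1+y_j/R)(1+y_j'/R)$ is at least $1-(|y|+|y'|)/R$, and (3.5) follows.

**Step 2.** Estimate both sides of (1.1).

Let $x=\Phi(a,v)$ and $x'=\Phi(a+h,v')$ be the chosen representations. Adding an element of $\Lambda$ to $h$ changes neither $x'$ nor $Gx'$, so we may assume $h\in\Sigma$. Put
$$V=|v|+|v'|,\qquad\eta=\frac{1+V}R .$$
Below, $O(\cdot)$ involves only absolute constants. In particular, they do not depend on $R$ or $\alpha$.

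Applying Lemma 3.2 to $h$ and $-h$, and using $\varphi\le65$, we obtain
$$H(Gx,Gx')^2\le(1+32/R)^2\varphi(|h|)^2\le\varphi(|h|)^2+O(\eta).$$
Let $z=\Phi(a+w,y)$ be a point of $Gx$ nearest to $x'$, and let $z'=\Phi(a+h+w',y')$ be a point of $Gx'$ nearest to $x$. Here $(w,y),(w',y')\in S_R\subset S$, and by periodicity we may assume $w-h\in\Sigma$ and $w'+h\in\Sigma$. Put
$$W=|v-v'|^2+\|x'-z\|^2+\|x-z'\|^2 .$$
Since $1-2\alpha\ge\alpha$, inequality (3.5) gives $M_G(x,x')\ge(1-2\alpha)[h]^2+\alpha W-O(\eta)$. Thus
$$\Gamma:=\frac{M_G(x,x')-H(Gx,Gx')^2}{\alpha}\ \ge\ W+\frac{(1-2\alpha)[h]^2-\varphi(|h|)^2}{\alpha}-O(\eta/\alpha). \tag{3.6}$$

**Step 3.** Prove that
$$\Gamma\ge\max\{\tfrac12,\ W-8\}-O(\eta/\alpha). \tag{3.7}$$

Suppose first that $|h|\ge2$. Then $\varphi(|h|)^2=([h]-\kappa)^2\le[h]^2-3\kappa$, while $2\alpha[h]^2\le2\kappa$. The fraction on the right of (3.6) is therefore at least $\kappa/\alpha\ge1$, and (3.7) follows.

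Suppose next that $|h|<2$. The same fraction now equals $-2|h|^2\ge-8$, so it remains to show that $W\ge2|h|^2+\frac12-O(\eta)$. By (3.5) and the Cauchy–Schwarz inequality,
$$\begin{aligned}W&\ge[w-h]^2+[w'+h]^2+|y-v'|^2+|v'-v|^2+|v-y'|^2-O(\eta)\\&\ge[w-h]^2+[w'+h]^2+\tfrac13|y-y'|^2-O(\eta).\end{aligned}$$
If $[w-h]$ or $[w'+h]$ equals $65$, the required bound is immediate. Otherwise it follows from Lemma 3.1.

**Step 4.** Choose $R$.

By (3.4) and $|y|,|y'|\le32$,
$$W\ge|v'-y|^2+|v-y'|^2\ge\tfrac12\max\{0,V-64\}^2 .$$
Considering $V\le99$ and $V>99$ separately, we find that $\max\{\frac12,W-8\}\ge(1+V)/200$. By (3.7), there is an absolute constant $K_0\ge1$ such that
$$\Gamma\ge(1+V)\Big(\frac1{200}-\frac{K_0}{\alpha R}\Big).$$
Take $L=400K_0$ and $R=L/\alpha$. Then $\Gamma\ge\frac1{400}\ge2\left(\frac1{30}\right)^2$, as required. ∎

From now on, $\alpha_0$ and $L$ are the constants of Lemma 3.3, and $c=1/(120L)$.

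**Theorem 3.4.** *Let $\dim X\ge4$ and $0<\alpha\le\alpha_0$. Then there is an α-nonexpansive mapping $T:B_X\to K(B_X)$, all of whose values are subsets of one finite set, such that*
$$d(x,Tx)\ge c\alpha,\quad\forall x\in B_X .$$

*Proof.* Restrict $G$ to the ball of radius $2R$ in $\mathbb R^4$, apply Lemma 2.3, and rescale by $1/(2R)$. We obtain a mapping $T_0$ on $B_{\mathbb R^4}$, with values contained in one finite set, that is α-nonexpansive with margin $1/(120R)=c\alpha$.

In general, identify $\mathbb R^4$ with a subspace of $X$, let $\Pi$ be the orthogonal projection onto it, and put $T=T_0\circ\Pi$. We have $\|x-y\|\ge\|\Pi x-\Pi y\|$, and $d(x,E)\ge d(\Pi x,E)$ for $E\subset\mathbb R^4$. Hence $M_T(x,y)\ge M_{T_0}(\Pi x,\Pi y)$, and $T$ has the same margin. ∎

**Remark 3.5.** (i) If finite values are not required, $T$ can be made continuous for the Hausdorff metric. Choose a continuous function $\sigma:[0,\infty)\to[0,64]$ with $\sigma=0$ on $[0,R/4]$ and $\sigma=64$ on $[R/2,\infty)$. In (3.3), replace $S_R$ by
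$$S_R+\{(h,0):|h|\le\sigma(|v|)\}.$$
The new mapping equals $N$ where $|v|\ge R/2$, which includes a neighbourhood of all points at which $a$ is not determined modulo $\Lambda$. It is therefore continuous. Any two of its values are within Hausdorff distance $70$. If its value at $x$ differs from $Gx$, then $\alpha d(x,N)^2\ge\alpha(R/4-32)^2\ge70^2+1$. So the margin is preserved.

(ii) There is no fixed point free example on a compact interval, for any $\alpha\in[0,1)$. Suppose that $T$ were one, and put $r(x)=d(x,Tx)$. By Lemma 2.1, $\inf r>0$. The inequality $\max Tx>x$ holds at the left endpoint and fails at the right one. Hence there are $x_n,y_n$ with $|x_n-y_n|\to0$, $\max Tx_n>x_n$ and $\max Ty_n<y_n$. This gives $H(Tx_n,Ty_n)\ge r(x_n)+r(y_n)-o(1)$. But (1.1) gives $H(Tx_n,Ty_n)^2\le\alpha\big(r(x_n)^2+r(y_n)^2\big)+o(1)$, a contradiction.

We end this section by showing that the range of parameters in Example 1.2 cannot be enlarged. As in [7], we use a Banach limit, but we apply it to distances between two parts of the same orbit.

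**Theorem 3.6.** *Let $\alpha\in[0,1)$. Then $(\mathrm E_\alpha)$ holds if and only if $\alpha\ge\frac12$.*

*Proof.* Example 1.2 disproves $(\mathrm E_\alpha)$ for $\alpha<\frac12$. Let $\alpha\ge\frac12$, and let $\{z_n\}$ be a bounded orbit of an α-nonexpansive mapping $T:C\to K(C)$. For $i,j\ge1$, put
$$E(i,j)=\max\{d(z_i,Tz_{j-1})^2,\ d(z_j,Tz_{i-1})^2\}.$$
Since $z_i\in Tz_{i-1}$ for every $i\ge1$, we have
$$E(i,j)\le\|z_i-z_j\|^2,\qquad E(i+1,j+1)\le H(Tz_i,Tz_j)^2 .$$
As $2\alpha-1\ge0$, inequality (1.1) yields
$$E(i+1,j+1)+(2\alpha-1)E(i,j)\le\alpha E(i,j+1)+\alpha E(i+1,j).$$
Let $\mu$ be a Banach limit, and put $e_k=\mu_iE(i,i+k)$ for $k\ge0$. Taking $j=i+k$ above and applying $\mu$, we obtain
$$2e_k\le e_{k+1}+e_{k-1},\quad\forall k\ge1 .$$
Since $e_0=0$, this implies $e_k\ge ke_1$. The sequence $\{e_k\}$ is bounded and nonnegative, so $e_1=0$.

Now $d(z_i,Tz_i)^2\le E(i,i+1)$, and hence $\liminf_id(z_i,Tz_i)=0$. Choose a weakly convergent subsequence along which the residuals tend to $0$. Its limit is a fixed point by Lemma 2.1. ∎

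## 4. Convergence results

We first show that the displacement in Theorem 3.4 has the largest possible order. The iteration below combines the usual contraction towards an anchor with the successive approximations of Nadler [10].

**Theorem 4.1.** *Let $C$ be bounded with diameter $\Delta$, let $0<\alpha<\frac19$, and let $T:C\to K(C)$ be α-nonexpansive. Put $\lambda=9\alpha$, take $x_0\in C$ and $y_0\in Tx_0$, and define*
$$\begin{cases}x_{n+1}=\lambda x_0+(1-\lambda)y_n,\\ y_{n+1}\in Tx_{n+1}\ \text{ with }\ \|y_{n+1}-y_n\|=d(y_n,Tx_{n+1}).\end{cases} \tag{4.1}$$
*Then $d(x_n,Tx_n)\le18\alpha\Delta$ for some $n\le k:=\lceil\frac2\lambda\log\frac1\lambda\rceil$.*

*Proof.* Put $s_n=\|x_{n+1}-x_n\|$ and $H_n=H(Tx_n,Tx_{n+1})$. By (4.1),
$$s_{n+1}\le(1-\lambda)H_n,\qquad\|x_{n+1}-y_n\|\le\lambda\Delta .$$
In particular, $d(x_n,Tx_n)\le s_n+\lambda\Delta$. So it suffices to find $n\le k$ with $s_n\le\lambda\Delta$.

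Suppose that $s_n>\lambda\Delta$. Then $d(x_{n+1},Tx_n)\le s_n$ and $d(x_n,Tx_{n+1})\le2s_n+H_n$. If $H_n\ge s_n$, inequality (1.1) gives
$$H_n^2\le(1-\alpha)s_n^2+9\alpha H_n^2 .$$
Thus $(1-\lambda)H_n^2\le s_n^2$, and this also holds when $H_n<s_n$. It follows that $s_{n+1}\le\sqrt{1-\lambda}\,s_n$.

If $s_n>\lambda\Delta$ held for all $n\le k$, we would get $s_k\le e^{-\lambda k/2}\Delta\le\lambda\Delta$, a contradiction. ∎

**Corollary 4.2.** *Let $\delta_X(\alpha)$ be the supremum of the minimal displacements of all α-nonexpansive mappings $T:B_X\to K(B_X)$. Then $\delta_X(\alpha)\le36\alpha$ for all $\alpha\in(0,1)$. If $\dim X\ge4$ and $0<\alpha\le\alpha_0$, then*
$$c\alpha\le\delta_X(\alpha)\le36\alpha .$$

*Proof.* The upper bound follows from Theorem 4.1 when $\alpha<\frac19$, and from $\delta_X(\alpha)\le2$ otherwise. The lower bound is Theorem 3.4. ∎

One might hope to do better than Theorem 4.1 when a fixed point is known to exist. Under the endpoint condition this is possible, as in Step 2 of the proof of [7, Theorem 4.1]. Indeed, if $Tp=\{p\}$, then (1.1) gives $\|y-p\|\le\|x-p\|$ for all $y\in Tx$. The iteration $x_{j+1}=\frac12(x_j+y_j)$, with $y_j\in Tx_j$, therefore satisfies
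$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\tfrac14\|x_j-y_j\|^2 .$$
On $B_X$, this gives $\min_{j\le k}d(x_j,Tx_j)\le4/\sqrt k$ in every dimension.

Without the endpoint condition, no comparable bound holds for any method. By a *method* we mean a rule, possibly randomized, that chooses each point $x_j$ of the domain from complete knowledge of the sets $Tx_1,\dots,Tx_{j-1}$. The last step of the proof below is the standard adversary argument for lower bounds of this kind; see [5] for Brouwer fixed points. The computational complexity of set-valued contractions is studied, in a different model, in [12].

**Theorem 4.3.** *Let $0<\alpha\le\alpha_0$ and $n\ge5$, and let $B$ be the unit ball of $\mathbb R^n$. There is a finite family of α-nonexpansive mappings $B\to K(B)$, each having a fixed point, with the following property. For every method and every $k\ge1$, some member $T$ of the family satisfies*
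$$\mathbb P\Big(\min_{j\le k}d(x_j,Tx_j)<c\alpha\Big)\le k\,\alpha^{(n-4)/2}.$$

*Proof.* Let $R=L/\alpha$, $G$ and $N$ be as in Lemma 3.3. We work on the ball of radius $3R$ in $\mathbb R^4\times\mathbb R^{n-4}$ and rescale at the end.

**Step 1.** Define the family.

Put $b=100/\sqrt\alpha$. Let $P$ be a maximal subset of the ball of radius $R$ in $\mathbb R^{n-4}$ whose points are at mutual distances at least $2b$. The balls of radius $2b$ about the points of $P$ cover that ball, so comparison of volumes gives
$$\#P\ge\Big(\frac R{2b}\Big)^{n-4}\ge\alpha^{-(n-4)/2}.$$
The sets $U_q=\{(x,\xi):\|\xi-q\|<b\}$, $q\in P$, are pairwise disjoint. Define
$$G_*(x,\xi)=Gx\times P,\qquad G_q(x,\xi)=\begin{cases}N\times P,&(x,\xi)\in U_q,\\ Gx\times P,&(x,\xi)\notin U_q.\end{cases}$$
All these values lie in the ball of radius $3R$. Every point of $N\times\{q\}$ is fixed by $G_q$. Outside $U_q$, the residual of $G_q$ is at least $d(x,Gx)\ge\frac1{30}$.

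**Step 2.** Verify (1.1).

The mapping $G_*$ is α-nonexpansive, because $H(Gx\times P,Gx'\times P)\le H(Gx,Gx')$ and the additional coordinates cannot decrease the right side of (1.1). For $G_q$, it remains to consider a pair $(x,\xi)\in U_q$, $(x',\xi')\notin U_q$. Here $d(\xi,P)=\|\xi-q\|$ and $\|\xi-\xi'\|+\|\xi-q\|\ge b$. Since $1-2\alpha\ge\alpha$, the right side of (1.1) is at least
$$\alpha\big(\|\xi-\xi'\|^2+\|\xi-q\|^2\big)\ge\tfrac12\alpha b^2=5000 .$$
The left side is at most $H(N,Gx')^2\le4900$.

**Step 3.** Compare the runs of a method.

Fix the random choices of the method and run it on $G_*$. Its first $k$ points meet at most $k$ of the sets $U_q$. For every other $q$, the run on $G_q$ produces the same $k$ points, and all their residuals are at least $\frac1{30}$.

Averaging over $q\in P$ and over the random choices, we find a $q$ for which the probability of a residual below $\frac1{30}$ among the first $k$ points is at most $k/\#P$. After rescaling by $1/(3R)$, the level $\frac1{30}$ becomes $\alpha/(90L)\ge c\alpha$. ∎

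In [7, Corollary 4.2 and Remark 4.3], it is proposed to remove the endpoint condition by using the nearest point operator
$$P_Tx=\{y\in Tx:\|x-y\|=d(x,Tx)\}.$$
Take one mapping, zero bifunctions, $A=I$ and $Q$ equal to the whole space. The scheme considered there then becomes
$$x_{j+1}\in(1-t_j)x_j+t_jP_Tx_j,\qquad t_j\in(0,1),\quad\liminf_{j\to\infty}t_j(1-t_j)>0 . \tag{4.2}$$

**Corollary 4.4.** *Let $0<\alpha\le\alpha_0$, and let $B$ be the unit ball of $\mathbb R^5$. There are an α-nonexpansive mapping $T:B\to K(B)$ having a fixed point, and a point $x_1\in B$, such that every sequence satisfying (4.2) from $x_1$ has $d(x_j,Tx_j)\ge c\alpha$ for all $j$ and fails to converge.*

*Proof.* Use the notation of the preceding proof, before rescaling. Since $\#P>1$, we may choose distinct $q,q'\in P$. Take $T=G_q$ and start at $(0,q')$. At a point whose last coordinate is $q'$, every nearest point of its value also has last coordinate $q'$. The iterates therefore never enter $U_q$. After rescaling, we have $d(x_j,Tx_j)\ge c\alpha$ and $\|x_{j+1}-x_j\|\ge t_jc\alpha$ for all $j$. ∎

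**Remark 4.5.** The mappings in Theorem 4.3 and Corollary 4.4 have compact domains, so they are hemicompact. For $0<\alpha\le\alpha_0$, the endpoint condition therefore cannot be omitted from [7, Theorem 4.1], even under the compactness hypothesis of its part (iii). Passing to $P_T$ does not replace it.
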